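# TIGHT BOUNDS ON THE DUAL SIMPLEX PIVOTS NEEDED FOR ALL SHORTEST PATHS IN NETWORKS OF FIXED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Florian, Nguyen and Pallottino obtain the shortest path tree of each origin from that of the preceding origin by dual simplex pivots. We determine how much the best sequence of origins can save, in the worst case, on strongly connected networks of fixed treewidth $k\ge2$ without negative cycles. With $n$ nodes and $p$ origins, and with ties broken by a fixed perturbation, some sequence needs $O(np^{1-1/(2k-1)})$ pivots. For all sufficiently large $p\le n$, no sequence and no pivot rule improves this order, even on undirected networks with unit lengths and bounded degree. Thus all shortest paths of a series-parallel network take $\Theta(n^{5/3})$ pivots in the worst case. It follows that shortest path interval routing on treewidth $k$ needs $\Theta(n^{1-1/(2k-1)})$ intervals per arc in the worst case. If parts of all earlier trees may be cut and joined at unit cost, the worst case falls to $\Theta(np^{1-1/(k-1)})$ for $k\ge3$, and to $\Theta(n\log n)$ for $k=2$ and $p=n$.

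## INTRODUCTION

Traffic assignment procedures compute one shortest path tree for each origin of a large sparse network, and these trees often have many arcs in common. Building on an observation of Gallo [9], Florian, Nguyen and Pallottino [6] pass from one tree to the next by the dual simplex method. They prove that a change of root takes at most $n-1$ pivots. On road networks they observe far fewer, particularly when the sequence of origins is well chosen. They close by pointing to the broader idea of building a tree from components of other trees.

This leaves two questions. How much can the best sequence be guaranteed to save? How much more is saved by using all earlier trees instead of the last one?

Two extreme cases are understood. If the origins lie on one face of a planar network, $O(n)$ pivots suffice in total [2,13]; for outerplanar networks see also [8]. For general networks, the lower bounds for interval routing [11,15] show that an arc may have to enter the tree a linear or nearly linear number of times. Interval routing is relevant because it too orders the nodes so that the use of each arc changes rarely. In that literature, full $k$-trees with unit lengths need only a bounded number of intervals [18]. For their subgraphs, which are the graphs of treewidth at most $k$, the strongest earlier lower bounds known to us are of order $\sqrt n$ (see [10,14]), and we know of no earlier sublinear upper bound.

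We answer both questions for every fixed treewidth. Table 1 summarizes the results. Throughout the paper, constants depend on $k$, and lower bounds assume that $p$ exceeds a constant depending on $k$.

| | $k=2$, all origins | $k\ge3$, $p$ origins |
|---|---|---|
| Pivots with the best sequence | $\Theta(n^{5/3})$ | $\Theta(np^{1-1/(2k-1)})$ |
| Routing intervals per arc ($p=n$) | $\Theta(n^{2/3})$ | $\Theta(n^{1-1/(2k-1)})$ |
| Cuts and grafts of earlier trees | $\Theta(n\log n)$ | $\Theta(np^{1-1/(k-1)})$ |

*Table 1. Worst cases over strongly connected networks of treewidth at most $k$*

The upper bounds allow directed networks with real lengths and no negative cycle. The lower bounds use undirected networks of degree at most $k+2$. All of them except $\Omega(n\log n)$ use unit lengths.

Several tools are borrowed. Cabello and Knauer [3] regard the distances to a separator as a point in a space of low dimension. Orderings with few crossings are due to Chazelle and Welzl [4], and were applied to balls in graphs in [5]. Le and Wulff-Nilsen [16] studied shortest path trees as a set system and showed that its VC-dimension is unbounded in planar digraphs. Lower bounds from nodes whose trees are pairwise far apart are customary in interval routing [11]. The new point is that the trees of a network of treewidth $k$ behave like points in exactly $2k-1$ dimensions: $k-1$ for each of two sides of the origin, and one for its position.

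We first recall the algorithm and count its pivots. We then construct the difficult networks and prove the matching upper bound. Next we show how to find a nearly optimal sequence and perform its pivots quickly. Finally we treat the reuse of all earlier trees.

## THE CHANGE OF ROOT AND ITS NUMBER OF PIVOTS

Let $G=(N,A)$ be a strongly connected directed network with $n$ nodes, arc lengths $c_{uv}$, no parallel arcs and no negative cycle. Let $d(u,v)$ be the distance from $u$ to $v$. An undirected edge stands for two opposite arcs, which are distinct variables of the shortest path linear program. A shortest path tree $T_s$ is the arc set of an arborescence of shortest paths from $s$ to all nodes.

A *tree decomposition* is a tree of subsets of $N$, called bags, with two properties. The ends of each arc lie in a common bag, and the bags containing any given node form a nonempty subtree. The network has treewidth at most $k$ if bags of at most $k+1$ nodes suffice. In that case $|A|\le2kn$. We fix $k\ge2$ and write

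$$\kappa=2k-1.$$

For the upper bounds, number the arcs and add $\varepsilon^a$ to the length of arc $a$, with $\varepsilon>0$ sufficiently small. Cycles then have positive length, shortest paths are unique, and they are also shortest for the original lengths. Consequently

$$(u,v)\in T_s\iff d(s,u)+c_{uv}=d(s,v). \tag{1}$$

The lower bounds will hold for every choice among tied paths.

The algorithm of [6] changes the root from $r$ to $s$ as follows.

(0) Delete from $T_r$ the arc entering $s$. This leaves two arborescences, the $s$-part and the $r$-part.

(1) Among the arcs $(u,v)$ from the $s$-part to the $r$-part, select one that minimizes $d(s,u)+c_{uv}-d(r,v)$. Both distances are depths in the current arborescences.

(2) Insert $(u,v)$. If $v=r$, terminate. Otherwise delete the former arc entering $v$ and return to (1).

Each insertion is one pivot. For two bases, that is, spanning trees, let $\delta(T,T')=|T'\setminus T|$. This is half the size of their symmetric difference, so it is a metric.

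**Proposition 1:** Any pivoting method needs at least $\delta(T_r,T_s)$ pivots to pass from $T_r$ to $T_s$. When shortest paths are unique, the above algorithm makes exactly this number.

**Demonstration:** A pivot inserts one arc, which gives the first assertion. Every node of the $r$-part other than $r$ retains its entering arc from $T_r$, and the tail of that arc is in the $r$-part. Hence the arc selected in step (1) is not in $T_r$. It joins the $s$-part, from which no arc is deleted. The inserted arcs are therefore exactly those of $T_s\setminus T_r$. ∎

## NETWORKS ON WHICH NO SEQUENCE IS GOOD

Fix an integer $q\ge2$. The network has $k$ *rails*, numbered $0,\dots,k-1$, which run through *stations* $1,\dots,m$. Station $j$ has a node $v_{ij}$ on rail $i$. It also has a *type* $(x_j,y_j)$, a pair of vectors indexed by the rails, with entries in $\{0,\dots,q-1\}$ and with

$$x_j(0)=y_j(0)=y_j(1)=0.$$

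There are $q^{2k-3}$ possible types. We connect the nodes by the following internally disjoint paths of undirected unit edges.

- **Rail segments.** Join $v_{ij}$ to $v_{i,j+1}$ by a path of length $2q+2(x_{j+1}(i)-x_j(i))$.
- **Legs.** Give station $j$ a new node, its *centre*. Join it to each $v_{ij}$ by a path of length $4q+2y_j(i)$.
- **Rungs.** For $i\ge1$, join $v_{0j}$ to $v_{ij}$ by a path of length $8q+1$.

The network has at most $18kqm$ nodes and degree at most $k+2$. For $k=2$ it is a subdivided ladder with doubled rungs.

To bound the treewidth, first regard each path as one edge. Take a bag containing the $k$ rail nodes and the centre of a station. Drop the centre, and advance the rails to the next station one at a time. All bags have at most $k+1$ nodes. The interior nodes of the paths are then added with bags of three nodes. Thus the treewidth is at most $k$.

The *candidate origins* of station $j$ are the $q$ nodes on the leg to rail $0$ at distances $\tau=0,\dots,q-1$ from the centre. For such an origin $s$, put

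$$a_s(0)=0,\qquad a_s(i)=\tau+y_j(i)\quad(i\ge1).$$

Since $y_j(1)=0$, the vector $a_s$ determines both $\tau$ and $y_j$. For every station $l$ define

$$b_{sl}=a_s+\operatorname{sgn}(l-j)\,(x_l-x_j). \tag{2}$$

Its entries lie strictly between $-q$ and $3q$, and $b_{sl}(0)=0$.

**Proposition 2:** In every shortest path tree of a candidate origin $s$, the first $4q+b_{sl}(i)$ interior nodes of the rung from $v_{0l}$ to $v_{il}$ are entered from the side of $v_{0l}$. The other interior nodes are entered from the side of $v_{il}$.

**Demonstration:** The route that follows the legs from $s$ to $v_{ij}$ and then stays on rail $i$ reaches $v_{il}$ with length

$$D_{il}=4q-\tau+2q|l-j|+2b_{sl}(i).$$

We claim that it is shortest. A path from $s$ first meets the rails at some $v_{ij}$, after length $D_{ij}$. From there to any rail node, it consists of rail segments, rungs and pairs of legs. Across a rail segment, $D$ changes in absolute value by the length of the segment. A rung or a pair of legs has length at least $8q$, and it joins two nodes of one station, whose values of $D$ differ by less than $8q$. Hence $d(s,v_{il})=D_{il}$.

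The $h$-th interior node of the rung is reached from its two ends with lengths

$$D_{0l}+h\qquad\text{and}\qquad D_{0l}+2b_{sl}(i)+8q+1-h.$$

These have different parities. The first is smaller exactly when $h\le4q+b_{sl}(i)$. ∎

Counting the rung nodes whose entering arcs differ, we obtain, for any two candidate origins,

$$\delta(T_s,T_{s'})\ \ge\ \sum_{l=1}^m\|b_{sl}-b_{s'l}\|_1. \tag{3}$$

By (2), the rungs to the right of $s$ record $a_s-x_j$, while those to its left record $a_s+x_j$. This accounts for $2k-2$ dimensions. The change of sign at station $j$ supplies the last one.

**Proposition 3:** For all sufficiently large $p\le n$, there is an undirected network with $n$ nodes, unit lengths, treewidth at most $k$, degree at most $k+2$, and $p$ origins, such that every sequence $s_1,\dots,s_p$ of the origins and every choice of their trees satisfy

$$\sum_{i<p}\delta(T_{s_i},T_{s_{i+1}})=\Omega(np^{1-1/\kappa}). \tag{4}$$

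Every pivoting method needs this order of pivots, even if it may return at no cost to any basis visited earlier.

**Demonstration:** Put

$$q=\left\lfloor (p/162k)^{1/\kappa}\right\rfloor,\qquad w=\left\lfloor n/(162kq^2)\right\rfloor .$$

For large $p$ we have $q\ge2$. Since $n\ge p$, we also have $w\ge q^{2k-3}$.

A *block* consists of three runs of $w$ stations. The first run contains every type. In the second, $x_l(1)=0$. In the third, $x_l(1)=q-1$. Form the network from $3q$ consecutive blocks. It has at most $162kq^2w\le n$ nodes. A pendant path attached to a node of degree two brings the number to $n$.

In each of the middle $q$ blocks, choose one station of each type from the first run, and take all its candidate origins. This selects $q\cdot q^{2k-3}\cdot q=q^\kappa\le p$ origins. The remaining origins are arbitrary. We show that distinct selected origins $s,s'$, at stations $j\le j'$, satisfy

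$$\delta(T_s,T_{s'})\ge qw. \tag{5}$$

Suppose first that $(a_s,x_j)\ne(a_{s'},x_{j'})$. At each of the last $3qw$ stations,

$$b_{sl}-b_{s'l}=(a_s-a_{s'})-(x_j-x_{j'}).$$

At each of the first $3qw$ stations,

$$b_{sl}-b_{s'l}=(a_s-a_{s'})+(x_j-x_{j'}).$$

At least one of these integer vectors is nonzero, and (3) gives (5).

Suppose now that $a_s=a_{s'}$ and $x_j=x_{j'}=x$. The two origins have the same type and the same $\tau$, so they belong to different blocks. For $j<l<j'$, equation (2) gives $b_{sl}-b_{s'l}=2(x_l-x)$. The second and third runs of the block of $s$ lie in this range. They contribute at least

$$2w\,x(1)+2w\,(q-1-x(1))=2w(q-1)\ge qw$$

to (3). This proves (5).

By the triangle inequality, the sum in (4) is at least $(q^\kappa-1)qw=\Omega(nq^{\kappa-1})$, as required.

If returns to earlier bases are allowed, the pivots form the edges of a computation tree. A walk around this tree uses each edge twice and visits a shortest path tree of every origin. The number of pivots is therefore at least half of a sum of the form (4). ∎

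## A SEQUENCE THAT ATTAINS THE BOUND

We use a tree decomposition with $O(n)$ bags and bounded degree, in which adjacent bags share at most $k$ nodes. To obtain it, first merge any bag contained in an adjacent bag into that bag. At most $n$ bags remain, and adjacent ones share at most $k$ nodes. Then, for each remaining bag, group its neighbours by their intersection $X$ with it, and attach each group through a path of new bags equal to $X$. The degree becomes at most $2^{k+1}$.

The intersection of two adjacent bags is called a *gate*. Every path of $G$ from a node of a bag on one side of a gate to a node of a bag on the other side meets the gate. Assign each arc to one bag containing both its ends, and each node to one bag containing it. The *trace* of $s$ on an arc set $F$ is $T_s\cap F$.

**Proposition 4:** Let $F$ be a nonempty set of arcs assigned to one side of a gate $X$. The nodes assigned to the other side have $O(|F|^{k-1})$ distinct traces on $F$.

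**Demonstration:** For such a node $s$, put $\alpha_x=d(s,x)$ for $x\in X$. By (1), an arc $(u,v)\in F$ belongs to $T_s$ exactly when

$$\min_{x\in X}\{\alpha_x+d(x,u)+c_{uv}\}=\min_{y\in X}\{\alpha_y+d(y,v)\}.$$

This is decided by the signs of the quantities

$$\alpha_x-\alpha_y+d(x,u)+c_{uv}-d(y,v),\qquad x,y\in X.$$

Only differences of coordinates of $\alpha$ occur. We thus have at most $k^2|F|$ affine functions of at most $k-1$ variables. By the usual bound on the number of faces of a hyperplane arrangement, they have $O(|F|^{k-1})$ sign vectors, zero signs included. ∎

**Proposition 5:** The nodes of $G$ have $O(|F|^{\kappa})$ distinct traces on any nonempty arc set $F$.

**Demonstration:** Mark the bags to which arcs of $F$ are assigned. Mark also the bags of degree at least three in the smallest subtree joining them. At most $2|F|$ bags are marked, and $O(|F|)$ nodes are assigned to them.

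Since the degree is bounded, the unmarked bags form $O(|F|)$ components. Each component is joined to marked bags by at most two edges, because three such edges would force a marked branching bag inside it. For a given component, $F$ therefore splits into at most two sets, each lying beyond one gate. By Proposition 4, the nodes assigned to the component have $O(|F|^{2k-2})$ traces on $F$. Summing over the components gives the result. ∎

We now apply a theorem of Chazelle and Welzl [4], in the sharp form that follows from Haussler's packing lemma [12] (see [17, Chapter 5]):

*Let $C>0$ and $\kappa>1$ be constants. Suppose that, for every $f\ge1$, any $f$ members of a family of subsets of a $p$-element set divide its elements into at most $Cf^\kappa$ classes according to membership. Then the elements can be ordered so that every member of the family separates $O(p^{1-1/\kappa})$ consecutive pairs.*

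**Proposition 6:** In a network of treewidth at most $k$, with ties broken by the perturbation, any $p$ origins can be ordered so that each arc enters the basis $O(p^{1-1/\kappa})$ times in the algorithm of [6]. The total number of pivots is $O(np^{1-1/\kappa})$.

**Demonstration:** Associate with each arc the set of origins whose trees contain it. By Proposition 5, the theorem applies to this family. By Proposition 1, an arc enters the basis only when its set separates two consecutive origins, and then at most once. Finally, $|A|\le2kn$. ∎

Propositions 3 and 6 give the first row of Table 1.

A *shortest path interval routing* numbers the nodes. At every node $v$, it assigns each destination $s\ne v$ to an outgoing arc on a shortest path to $s$. Its *compactness* is the largest number of intervals needed to describe the destinations assigned to one arc.

**Corollary 1:** Every strongly connected network with positive lengths and treewidth at most $k$ has a shortest path interval routing of compactness $O(n^{1-1/\kappa})$. This order is necessary for some undirected networks with unit lengths, treewidth at most $k$ and degree at most $k+2$.

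**Demonstration:** The arcs assigned to destination $s$ form, when reversed, a shortest path tree of $s$ in the reversed network. Proposition 6 with $p=n$ gives the upper bound. Conversely, suppose the compactness is $K$. As $s$ runs through the numbering, each arc enters the tree at most $K+1$ times, even if cyclic intervals are allowed. On the network of Proposition 3, this gives $(K+1)|A|=\Omega(n^{2-1/\kappa})$. ∎

## DESIGN OF AN IMPLEMENTATION

In this section the given lengths are positive and shortest paths are unique. A sequence within a logarithmic factor of the bound can then be found without a tree decomposition.

(0) Let $\mu$ be the least power of two with $\mu\ge p^{1/\kappa}$. Draw $\mu$ arcs independently and uniformly.

(1) For each drawn arc, compute the shortest paths from all nodes to its head. Give each origin one bit, which states whether its path ends with that arc.

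(2) Sort the origins lexicographically by their strings of $\mu$ bits.

**Proposition 7:** For $p\ge2$, this procedure uses $O(p^{1/\kappa})$ single-destination shortest path computations. With probability at least $1-1/p$, its sequence needs $O(np^{1-1/\kappa}\log p)$ pivots.

**Demonstration:** Suppose that the trees of two origins have a symmetric difference of $\Delta$ arcs. Their strings agree in the first $g$ places with probability at most $e^{-g\Delta/|A|}$. By a union bound, with probability at least $1-1/p$, every pair whose longest common prefix has length $g\ge1$ satisfies

$$\Delta\le 3|A|\ln p/g.$$

By Proposition 5, there are $O(i^\kappa)$ distinct prefixes of length $i$. Hence only $O(i^\kappa)$ consecutive pairs of the sorted sequence have $g<i$.

At most one consecutive pair has $g=0$, and it costs fewer than $n$ pivots. The pairs with $2^j\le g<2^{j+1}\le\mu$ cost $O(2^{j(\kappa-1)}n\log p)$ together. The pairs with $g=\mu$ cost $O(pn\log p/\mu)$. The sum is $O(np^{1-1/\kappa}\log p)$. ∎

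To perform the pivots, we use a hierarchy in the manner of Frederickson [7]. A *cluster* is a connected set $C$ of bags joined to the other bags by at most two edges. It has at most two gates. Let $A(C)$ be the set of arcs assigned to its bags.

Start with the whole decomposition. From each cluster remove a centroid bag, whose removal leaves components of at most $|C|/2$ bags. If the cluster has two external edges, remove also the median bag of the centroid and the inner ends of those edges. The remaining components are the *children* of $C$. There are $O(1)$ of them, and each has at most two external edges. The hierarchy has three properties.

(a) Its depth is $O(\log n)$.

(b) The clusters with $z/2<|C|\le z$ are disjoint, so there are $O(n/z)$ of them.

(c) If a node occurs in a bag of $C$ but in neither gate, then all its arcs belong to $A(C)$.

The decomposition can be found in linear time [1], and the hierarchy in time $O(n\log n)$.

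**Proposition 8:** After $O(n\log n)$ preprocessing, each pivot of the algorithm of [6] can be performed in $O(\log n)$ time.

**Demonstration:** Let $\Phi$ be the current forest. For a node $u$ in a bag of $C$, let $\rho(u)$ be the root of its component in $\Phi\cap A(C)$, and let $\lambda(u)$ be the length of the path from that root to $u$. By (c), every such root is a gate node or a root of $\Phi$. There are thus $O(1)$ of them.

The record of $C$ holds $\rho$ and $\lambda$ for the gate nodes. For each ordered pair of roots, it also holds the minimum of $\lambda(u)+c_{uv}-\lambda(v)$ over the arcs of $A(C)$ from the first component to the second, and an arc that attains it.

This record is computed in constant time from the records of the children. Indeed, let $U$ consist of the nodes in the removed bags, the gate nodes of the children, and the roots in their records. If a node of $U$ has an entering arc in $\Phi\cap A(C)$, that arc is assigned to a removed bag, or to a child in whose gate the node lies. In either case we know a proper ancestor in $U$ and the length from it. This determines $\rho$ and $\lambda$ on $U$. Within one component of a child, all values of $\lambda$ shift by the same amount. The new minima therefore come from the shifted minima of the children and the $O(1)$ arcs of the removed bags.

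The top record, at the pair of roots $(s,r)$, gives the entering arc. Inserting or deleting an arc affects only the $O(\log n)$ clusters to which it belongs. ∎

**Corollary 2:** For fixed treewidth, positive lengths and unique shortest paths, the trees of $p\ge2$ origins can be listed by their successive changes in time $O(np^{1-1/\kappa}\log p\log n)$, with probability at least $1-1/p$.

## REUSING PARTS OF ALL EARLIER TREES

We now keep a store of arborescences of $G$, which initially contains all single nodes and all single arcs. Two operations are allowed, each at unit cost.

- A **cut** deletes one arc of a stored arborescence and stores the two parts.
- A **graft** stores the union of two stored arborescences whose only common node is the root of the second.

The operands remain in the store, and copying is not charged. The task is to store a shortest path tree of every origin. One pivot of [6] amounts to one cut and two grafts, so this model includes that algorithm.

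**Proposition 9:** In a network of treewidth at most $k$, the trees of $p$ origins can be built with $O(np^{1-1/(k-1)})$ grafts if $k\ge3$, and with $O(n\log 2p)$ grafts if $k=2$.

**Demonstration:** Working upward in the hierarchy, we store the components of every distinct trace $T_s\cap A(C)$. By (c), each trace has at most $2k+1$ components.

A trace on $A(C)$ is the union of traces on the children and $O(1)$ single arcs. It is thus a union of $O(1)$ stored, arc-disjoint subtrees of $T_s$. Two such subtrees that meet have exactly one common node. That node is the root of at least one of them, since at most one arc of $T_s$ enters it. Each trace therefore costs $O(1)$ grafts.

There are $O(|C|)$ origins assigned to $C$. Every other origin lies beyond one of its gates. By Proposition 4, the number of traces on $A(C)$ is $O(\min\{p,|C|^{k-1}\})$. By (b), the total cost is of order

$$\sum_{z=1,2,4,\dots}\frac nz\,\min\{p,z^{k-1}\}.$$

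For $k\ge3$, the terms decrease geometrically on both sides of $z=p^{1/(k-1)}$. For $k=2$, there are $O(\log 2p)$ terms equal to $n$, followed by a geometric tail. ∎

**Proposition 10:** For $k\ge3$ and all sufficiently large $p\le n$, some undirected network with $n$ nodes, unit lengths, treewidth at most $k$ and degree at most $k+2$ has $p$ origins whose trees need $\Omega(np^{1-1/(k-1)})$ cuts and grafts.

**Demonstration:** Use the rail network with

$$q=\left\lfloor(p/18k)^{1/(k-1)}\right\rfloor,\qquad m=\lfloor n/(18kq)\rfloor\ge q^{k-2}.$$

Set every $x_j=0$, and let all $q^{k-2}$ vectors $y$ occur. Select $q^{k-1}$ candidate origins with distinct vectors $a_s$. Complete the sets of nodes and origins as before. By (2), $b_{sl}=a_s$ at every station.

Let $W_l$ consist of $v_{0l}$ and the interior nodes of the rungs of station $l$. These sets are disjoint. For an arborescence containing $v_{0l}$, define its *profile at $l$* as a vector with one entry for each rung. The entry is the length of the longest directed path of the arborescence that starts at $v_{0l}$ and follows this rung within $W_l$.

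By Proposition 2, the profile of $T_s$ is $(4q+a_s(i))_{i\ge1}$. So $q^{k-1}$ profiles must appear at each station, and none of them is present initially.

Consider a graft at a node outside $W_l$. A path within $W_l$ cannot pass from one operand to the other, so no new profile at $l$ appears. Nor does one appear when we cut an arc whose head is outside $W_l$. An operation can therefore create a new profile at only one station. It creates at most one there, since at most one of its results contains $v_{0l}$. Hence at least $mq^{k-1}=\Omega(nq^{k-2})$ operations are needed. ∎

**Proposition 11:** Some undirected networks with positive lengths, treewidth two and degree at most three need $\Omega(n\log n)$ cuts and grafts when all nodes are origins.

**Demonstration:** Take an upper and a lower copy of the complete binary tree with $L=2^h$ leaves, and identify corresponding leaves. The result is series-parallel and has $3L-2$ nodes. Other values of $n$ are reached by adding a pendant path.

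Label each leaf $t$ with the number $\beta_t\in\{0,\dots,L-1\}$ obtained by reversing the $h$ bits of its position. The labels below a node of depth $i$ then form a residue class modulo $2^i$. Give the upper edge at $t$ length $M+4\beta_t$, and the lower edge length $M+2L-1$. All other edges have length one. For large $M$, a shortest path between two leaves $s,t$ meets no third leaf. It uses the upper copy exactly when $\beta_s+\beta_t<L$.

Let $u$ be an internal node of the upper copy. Say that an arborescence *exhibits* $(u,Z)$ if it contains an arc entering $u$ from a child of $u$, and $Z\ne\emptyset$ is the set of leaves that it reaches from $u$ by descending paths of the upper copy. No initial arborescence exhibits a pair.

Let $u$ have depth $i$, and let $s$ run through the $L/2^{i+1}$ leaves below one child of $u$. Put

$$Z_s=\{t\text{ below the other child}:\ \beta_t<L-\beta_s\}.$$

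Both sets of labels are residue classes modulo $2^{i+1}$. Hence the sets $Z_s$ are distinct and at most one is empty. When $Z_s$ is nonempty, $T_s$ exhibits $(u,Z_s)$. The number of pairs that must be exhibited is therefore at least

$$\sum_{i=0}^{h-1}2^i\left(\frac{L}{2^{i+1}}-1\right)>\frac{hL}{2}-L.$$

It remains to show that an operation creates at most one new pair $(u,Z)$. If a graft creates it, the entering arc and the descending paths use arcs of both operands. The graft node is then $u$ or lies on a descending path from $u$. If a cut creates it, the deleted arc lies on a descending path from $u$ in the operand. In either case, start at the place of the operation and follow entering arcs backward for as long as they are descending arcs of the upper copy. This walk stops at $u$. Thus the operation determines $u$, and its one result containing $u$ determines $Z$. ∎

Propositions 9, 10 and 11 give the last row of Table 1.

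## CONCLUSION

On networks of fixed treewidth $k$, the best sequence of $p$ origins improves the bound of $n-1$ pivots per origin by a factor of order $p^{1/(2k-1)}$. In the worst case, no other sequence or pivot rule improves it further. Reusing parts of all earlier trees raises the factor to $p^{1/(k-1)}$ for $k\ge3$, and this too is best possible.

The difference has a simple cause. A whole tree depends on the position of its origin and on the distances to two gates. A part of the tree that lies away from the origin depends on one gate only.

These are worst-case results, with constants that depend on $k$. We have made no computational tests, and the value of the sampling procedure on actual road networks remains to be measured.
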